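# One Anchor per Window: Minimax Rates for Dynamic Hypergraph Topic Models with Many Small Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic hypergraph topic model of Gao, Ye, Nie and Qu assumes that every time window contains an unlabeled anchor document for each active topic. We determine how much this assumption is worth when there are many small windows. Suppose that each of $T$ windows holds $N$ documents on $p$ words, that all $K$ topics are always active, and that the topic–word profiles are bounded and well conditioned. Let $N>K\ge2$ be fixed and put $M=N-K+1$. If the profiles stay within distance $\delta\le\sqrt p$ of their temporal average, their minimax Frobenius error has exact order
$$\sqrt{p/T}+T^{-1/(2M)}+\delta .$$
If $\delta$ bounds only the root-mean-square drift, a further term $\delta^{2/(M+1)}$ appears. This term is sharp up to a constant for fixed $p$, and up to a factor of order $\log^2T$ in general. The time stamps are indispensable even when the topics do not move. An estimator that ignores them has worst-case error at least of order $\log^{-2}T$, and for fixed $p$ it cannot be uniformly consistent.

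## 1 Introduction

A topic model writes each document as a mixture of a few latent topics. Recovering the topics requires structure, such as anchor words (Arora et al., 2012; Ke and Wang, 2024), a parametric law for the mixing weights (Anandkumar et al., 2012; Nguyen and Ho, 2026), or anchor documents, which are devoted to a single topic (Klopp et al., 2023). Gao et al. (2026) take the last route for time-stamped text. They model word occurrence and word repetition separately, require anchor documents in every window, and penalize the mean squared deviation of the topics from their temporal average.

Their Corollary 4.1 bounds the Frobenius error of the topic–word matrices in window $t$ by $\{\max(n,p)/n_t\}^{1/2}$ times a logarithm. Here $n_t$ is the window size and $n=\sum_tn_t$. This bound never falls below a constant, which is the noise level of one document in one direction. Their condition $n_t\gtrsim n$ also keeps the number of windows bounded. It is therefore open how much can be gained by combining many windows.

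The static literature suggests that little can be gained, because an anchor is hard to tell from a slightly mixed document. Methods that select or average nearly pure points include those of Bhattacharyya and Kannan (2020), Jin et al. (2024) and Bing et al. (2026). With a constant fraction of pure points, the bound of Jin et al. (2024) is still $\sqrt{\log\log n}$ times the noise level. The closest sharp result is due to Carpentier et al. (2021). They estimate the smallest of $n$ Gaussian means when a fixed fraction of the means attain it, and find the minimax rate $\log^{-3/2}n$.

We show that one anchor in every window is much more informative than the same number of anchors in the corpus as a whole. For windows of fixed size $N$ in which all $K$ topics are active, and for bounded, well-conditioned profiles, we make three contributions.

First, we find the minimax rate under uniformly bounded drift, with no logarithmic gap, for both the occurrence and the repetition profiles. It is polynomial in $T$, with exponent $1/(2M)$, where $M=N-K+1$. Second, we show that a small mean-square drift, the quantity penalized by Gao et al. (2026), is amplified from $\delta$ to $\delta^{2/(M+1)}$. This is sharp for fixed $p$, and sharp up to logarithms otherwise. Third, we prove that polynomial convergence is lost if the time stamps are discarded, or if windows hold at least $K(2+\log T)$ documents.

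Several ideas are borrowed. Removing unknown labels by multiplying linear forms underlies generalized principal component analysis (Vidal et al., 2005). Locating the largest root of an averaged polynomial through $F'/F$ recalls Marcus et al. (2015). Our equation for the repetition layer is a balance equation of the kind used for Luce choice models (Maystre and Grossglauser, 2015).

The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2020). The prior behind the exponent $1/(2M)$ is a trigonometric version of the "one-in-a-box" construction of Minsky and Papert (1969). The prior for drift corrects a product measure, in the spirit of Sherstov (2018). The bound without time stamps adapts the argument of Carpentier et al. (2021).

Section 2 recalls the document distribution. Section 3 gives the dynamic model and the estimator, Section 4 states the results, and Section 5 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

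## 2 Hypergraph Representation of Text

Fix constants $0<l_p<u_p<1$, $0<l_a<1<u_a$ and $0<\underline\rho\le\bar\rho$. A document has a parameter $\beta=(q,\lambda)$ in
$$\mathcal B=[l_p,u_p]^p\times\Big\{\lambda\in[l_a,u_a]^p:\ \sum_j\lambda_j=p\Big\}.$$
We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $|e|=\sum_je_j$.

**Definition 2.1 (H-Multinomial distribution; Gao et al., 2026).** A document $d=(e,r)$ has law $f_\beta$ if it is generated as follows.

1. The occurrence indicators $e_j\sim\mathrm{Bernoulli}(q_j)$ are independent.
2. Given $e$, an integer $s\in[\underline\rho|e|,\bar\rho|e|]$ is drawn from a fixed kernel that does not involve $\beta$.
3. Given $(e,s)$, the repetition counts are $r\sim\mathrm{Multinomial}(s,\vartheta)$, where $\vartheta=e\circ\lambda/\langle e,\lambda\rangle$.

Step 2 is our formalization of their Assumption 3.1, and our results hold for every such kernel. As in their Definition 2.1, we allow the empty document. For it we set $r=r/s=\vartheta=0$.

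## 3 Dynamic Topic Modeling with Small Windows

### 3.1 General Principles

Give document $i$ of window $t$ a score $y_{ti}$. Suppose that the mean score is largest, and equals $x_*$, at an anchor of a given topic. By independence,
$$\mathbb E\prod_{i=1}^N(u-y_{ti})=\prod_{i=1}^N(u-\mathbb Ey_{ti}).$$
The largest root of the right side is $x_*$, whichever document is the anchor. This remains true after averaging over windows, so $x_*$ can be estimated without finding any anchor.

The anchors of the other $K-1$ topics give roots far from $x_*$. The root $x_*$ thus has multiplicity at most $M=N-K+1$, and noise of size $T^{-1/2}$ can move it by $T^{-1/(2M)}$.

Applying this idea in all $p$ directions would raise the dimension to a fractional power as well. We therefore use it at full precision only on a subspace of bounded dimension.

### 3.2 Model Specification

Let $N>K\ge2$ and $p\ge K$. Stack the occurrence and repetition profiles $P_t,A_t\in\mathbb R^{p\times K}$ into $Z_t\in\mathbb R^{2p\times K}$. We observe independent documents
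$$d_{ti}\sim f_{\beta_{ti}},\qquad \beta_{ti}=Z_tw_{ti},\qquad t\le T,\ i\le N,$$
where the $w_{ti}$ are unknown, nonrandom probability vectors. Let $\iota_k$ be the $k$th coordinate vector of $\mathbb R^K$.

**Assumption 3.1 (Feasibility and non-degeneracy).** Each $Z_t$ belongs to the set $\mathcal Z$ of matrices with columns in $\mathcal B$ and with $\sigma_{\min}(P),\sigma_{\min}(A)\ge c_0\sqrt p$. The constant $c_0>0$ is sufficiently small in terms of $K$ and the bounds defining $\mathcal B$.

**Assumption 3.2 (Anchors).** For every $t$ and $k$ there is an $i$ with $w_{ti}=\iota_k$.

These are the feasibility, non-degeneracy and anchor conditions of Gao et al. (2026), with all topics active. For fixed $N$, their non-degeneracy condition on the weights follows from $\sum_iw_{ti}w_{ti}^\top\succeq I$. We do not impose their conditions on label alignment, initialization or the path of gradient descent.

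Let $\bar Z=T^{-1}\sum_tZ_t$, with blocks $\bar P,\bar A$ and columns $\bar Z_k$. Put $\delta_t=\|Z_t-\bar Z\|_F$.

**Definition 3.1 (Drift classes).** Among the parameters satisfying Assumptions 3.1–3.2, let
$$\Theta_\infty(\delta)=\Big\{\max_t\delta_t\le\delta\Big\},\qquad \Theta_2(\delta)=\Big\{T^{-1}\sum_t\delta_t^2\le\delta^2\Big\}.$$
The associated rates are
$$\varepsilon_\infty=T^{-1/(2M)}+\delta,\qquad \varepsilon_2=T^{-1/(2M)}+\delta+\delta^{2/(M+1)}.$$

### 3.3 Estimation

Given scores $y_{ti}\in[-1,1]$ on a set $\mathcal T$ of windows, define
$$\hat F(u)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\prod_{i}(u-y_{ti}),\qquad \hat\omega_{ti}(u)=\prod_{i'\ne i}(u-y_{ti'}).$$
For a resolution $\epsilon>0$, we locate a point just above the largest root by
$$\hat u(\epsilon)=\max\{u\in[-1,2]:\ \hat F(u)\le4\epsilon\hat F'(u)\}.\tag{3.1}$$

Next, let $g:\{0,1\}^p\to(0,1)$, and let $g^{(j)}(e)$ be its value after setting $e_j=0$. For $\beta'=(q',\lambda')$ define
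$$\Psi(d;\beta')=\Big(\big\{g^{(j)}(e)(e_j-q'_j)\big\}_{j\le p},\ \ g(e)\big\{\langle e,\lambda'\rangle\,r/s-e\circ\lambda'\big\}\Big)\in\mathbb R^{2p}.$$
This function is affine in $\beta'$, and $\mathbb E_\beta\Psi(d;\beta)=0$ for every $g$. Taking $y_{ti}=g(e_{ti})$ and $\hat u=\hat u(\epsilon)$, put
$$\hat\Psi_\epsilon(\beta')=\frac1{|\mathcal T|\,\hat F'(\hat u)}\sum_{t\in\mathcal T}\sum_i\hat\omega_{ti}(\hat u)\,\Psi(d_{ti};\beta').\tag{3.2}$$
For fixed $u$, the weight of a document depends only on the other documents in its window. Weighting therefore creates no selection bias.

### 3.4 Algorithm

The procedure takes $\delta$ and $\nu\in\{2,\infty\}$ as inputs. The constants $\gamma,\eta,p_0,T_0,\eta_0,C_1,C_*,c_*$ are fixed in this order in the proofs, with $T_0\ge4$ and $C_*\ge1\ge c_*$. The output $\hat Z$ is used for every window.

**Algorithm 1.** If $T<T_0$ or $\delta>\eta_0\sqrt p$, or if a step below is undefined, return a fixed element of $\mathcal Z$. Otherwise take disjoint sets $\mathcal T_1,\dots,\mathcal T_4$ of $\lfloor T/4\rfloor$ windows each.

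1. *Subspace.* If $p\le p_0$, let $V=\mathbb R^p$. Otherwise let $V$ be the leading $K$-dimensional eigenspace of $\hat\Sigma=(p|\mathcal T_1|)^{-1}\sum_{t\in\mathcal T_1,i}e_{ti}e_{ti}^\top$. Let $\mathcal N$ be a smallest $\eta$-net of the unit sphere of $V$.

2. *Directions.* For $v\in\mathcal N$, compute $\hat u_v=\hat u(\eta)$ on $\mathcal T_2$ from the scores $\langle v,e_{ti}\rangle/\sqrt p$. Put $H_P(v)=\max_k\langle v,P\iota_k\rangle/\sqrt p$. Let $\check P$ minimize
$$p^{-1/2}\|\Pi_V^\perp P\|_{op}+\max_{v\in\mathcal N}|H_P(v)-\hat u_v|$$
over $P\in[0,1]^{p\times K}$ with $\sigma_{\min}(P)\ge c_0\sqrt p/2$, where $\Pi_V^\perp$ projects onto $V^\perp$. Set $b_k=\gamma\sqrt p\,\check P(\check P^\top\check P)^{-1}\iota_k$.

3. *Pilot.* For each $k$ and $t\in\mathcal T_3$, select a document maximizing $\langle b_k,e_{ti}\rangle$. Let $(\bar e,\bar r)$ be the average of $(e,|e|r/s)$ over the selected documents. Clip $\bar e$ to $[l_p,u_p]^p$ to obtain $\tilde P_k$. Obtain $\tilde A_k$ by minimizing $\|\bar r-\kappa\,\tilde P_k\circ\lambda\|$ over feasible $\lambda$ and $\kappa\in[1/u_a,1/l_a]$. If $T<p$ or $C_*\varepsilon_\nu>c_*$, return the stacked matrix $\tilde Z$.

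4. *Refinement.* Put $\epsilon_1=C_*\varepsilon_\nu$ and $\epsilon_2=\min(c_*,\sqrt p\,\epsilon_1)$. Let $\Pi$ be the orthogonal projection onto
$$\mathrm{span}\{\tilde P_l:l\le K\}\times\mathrm{span}\{\tilde P_l\circ\tilde A_{l'}:l,l'\le K\}.$$
For each $k$, take $g(e)=\phi(\langle b_k,e-\tilde P_k\rangle)$, where $\phi$ is the logistic function, and compute (3.2) on $\mathcal T_4$. Let $\hat Z_k$ minimize the norm of
$$J(\beta')=\Pi\hat\Psi_{\epsilon_1}(\beta')+\Pi^\perp\hat\Psi_{\epsilon_2}(\beta')$$
subject to $\sum_j\lambda'_j=p$ and $\|\beta'-\tilde Z_k\|\le C_1$.

## 4 Theoretical Properties

### 4.1 Error Metric

We measure the error of the topic–word profiles by
$$L(\hat Z,Z)=\Big(\frac1T\sum_t\min_{R_t}\|\hat Z_tR_t-Z_t\|_F^2\Big)^{1/2},$$
where the $R_t$ are permutation matrices. This is a pseudometric. The minimax error over a class $\Theta$ is
$$\mathfrak R(\Theta)=\inf\Big\{x>0:\ \inf_{\hat Z}\sup_\Theta\mathbb P(L>x)\le1/4\Big\}.$$
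Unless stated otherwise, $c,C>0$ depend only on $N$, $K$, $c_0$, the constants of Section 2 and the confidence level. They do not depend on $p$, $T$ or $\delta$.

### 4.2 Main Results

**Theorem 4.1 (Upper bound).** Let $N>K\ge2$, $\alpha\in(0,1)$ and $\nu\in\{2,\infty\}$. For all $p\ge K$, $T\ge1$ and $0\le\delta\le\sqrt p$, Algorithm 1 satisfies
$$\sup_{\Theta_\nu(\delta)}\mathbb P\Big\{L>C\big(\sqrt{p/T}+\varepsilon_\nu\big)\Big\}\le\alpha .$$

For the lower bounds, define
$$\Lambda=\min\big\{\Lambda_p,\ 2\lceil\log_2(500NT)\rceil^2\big\}.$$
The number $\Lambda_p\in[1,\infty)$ is defined in Lemma B.7. It depends on $p$ but not on $N$ or $T$.

**Theorem 4.2 (Lower bounds).** Let $N>K\ge2$. For all $p\ge K$, $T\ge1$ and $0\le\delta\le\sqrt p$,
$$\mathfrak R(\Theta_\infty(\delta))\ge c\big(\sqrt{p/T}+T^{-1/(2M)}+\delta\big),$$
$$\mathfrak R(\Theta_2(\delta))\ge c\big(\sqrt{p/T}+T^{-1/(2M)}+\delta+\Lambda^{-1}\delta^{2/(M+1)}\big).$$

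Combining the two theorems gives the rates.

**Corollary 4.1 (Minimax rates).** In the same range of parameters,
$$\mathfrak R(\Theta_\infty(\delta))\asymp\sqrt{p/T}+T^{-1/(2(N-K+1))}+\delta .$$
Moreover, $\mathfrak R(\Theta_2(\delta))$ equals $\sqrt{p/T}+\varepsilon_2$ up to a factor $C\log^2(2T)$. For fixed $p$ and $\delta\le1$, with constants depending on $p$,
$$\mathfrak R(\Theta_2(\delta))\asymp T^{-1/(2(N-K+1))}+\delta^{2/(N-K+2)}.$$

Without drift, the parametric rate $\sqrt{p/T}$ therefore holds until $T\asymp p^{M/(M-1)}$, and the slower rate takes over from there. One possibly mixed document per window already lowers the exponent to $1/4$.

The two drift classes also behave differently. At fixed $p$ and as $T\to\infty$, a uniform drift bound $\delta\le1$ leaves an error of order $\delta$. A mean-square bound leaves an error of order $\delta^{2/(M+1)}$. The proof shows why: a few drifting windows can cancel the evidence supplied by all the others.

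### 4.3 The Role of Time Stamps and Window Size

Call an estimator *pooled* if it is invariant under permutations of all $NT$ documents. Such an estimator may still use the knowledge that each topic has at least $T$ anchors.

**Theorem 4.3.** Let $N>K\ge2$ and $p\ge K$. There is $c>0$, independent of $N$, $T$ and $p$, with the following properties.

(i) Every pooled estimator satisfies $\sup_{\Theta_\infty(0)}\mathbb P(L>c/\Lambda)\ge0.4$.

(ii) If $N\ge K(2+\log T)$, the same holds for every estimator.

For fixed $N$ and $p$ and static topics, Algorithm 1 converges at the rate $T^{-1/(2M)}$, while no pooled estimator is uniformly consistent. For any $p$, the worst-case error of a pooled estimator is at least of order $\log^{-2}(NT)$. By (ii), the same obstruction applies to all methods once the windows are large.

## 5 Conclusion

For windows of fixed size with all topics active, we have determined how far combining windows can reduce the topic–word error in the model of Gao et al. (2026). The anchor assumption gives every window the same polynomial root. The possible multiplicity of that root sets both the convergence rate and the sensitivity to drift.

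Some questions remain. The mean-square drift term has a logarithmic gap when $p$ grows. The estimator needs a bound on the drift, and its constants are not designed for practice. We have not determined the exact rate when $N$ grows with $T$, or when topics may be inactive in unknown windows.

## Appendix A: Proofs of the Main Theorems

### A.1 Proof of Theorem 4.1

If $T<T_0$ or $\delta>\eta_0\sqrt p$, the claim holds because $\mathcal Z$ has diameter at most $C\sqrt p$. Otherwise it suffices to estimate $\bar Z$, since $L\le\min_R\|\hat ZR-\bar Z\|_F+\delta$.

In both classes, the average of $\delta_t^2$ over each of $\mathcal T_1,\dots,\mathcal T_4$ is at most $8\delta^2$. We intersect boundedly many events of probability at least $1-\alpha$, and rescale $\alpha$ at the end.

By Lemmas B.3 and B.4, after relabeling the topics,
$$\|\tilde Z-\bar Z\|_F\le C(1+\delta+\sqrt{p/T}).$$
If the algorithm stops at Step 3, then $\sqrt{p/T}+\varepsilon_\nu\ge c_*/C_*$, and this bound proves the claim. Otherwise $T\ge p$ and $\delta\le1$, so $\|\tilde Z-\bar Z\|_F\le C_1$. This defines $C_1$.

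Condition on $\mathcal T_1,\mathcal T_2,\mathcal T_3$ and fix $k$. Put $\beta_*=\bar Z_k$ and $D_{ti}=\sqrt p\,(1-w_{tik})$.

*The weights.* By Lemma B.5, the scores $g(e_{ti})$ fit the setting of Lemma B.2 with $\xi_t=C\delta_t$ and $\zeta_{ti}\ge c(D_{ti}\wedge1)$. We may take $m=M$, because the anchors of the other $K-1$ topics have $D_{ti}\ge1$.

We check (B.2) at $\epsilon_1$. First, $T^{-1/2}\le(\epsilon_1/C_*)^M$. The drift term vanishes if $\nu=\infty$ and $C_*$ is large. If $\nu=2$, it is at most $C\delta^2/\epsilon_1\le C\epsilon_1^M/C_*^{M+1}$. Thus, for large $C_*$, (B.2) holds at $\epsilon_1$, and hence also at $\epsilon_2\ge\epsilon_1$.

For $\epsilon\in\{\epsilon_1,\epsilon_2\}$, the weights $\pi_{ti}$ of Lemma B.2 therefore satisfy
$$\Big|\sum\pi_{ti}-1\Big|+\sum|\pi_{ti}|(D_{ti}\wedge1)\le C\epsilon,\qquad\sum|\pi_{ti}|\delta_t\le C\epsilon_1.\tag{A.1}$$
For the last bound, use $\sum|\pi_{ti}|\le C$ on the windows with $\xi_t\le\epsilon_1/2$. On the other windows, use $|\pi_{ti}|\le C/(T\epsilon^{M-1})$ and (B.2) at $\epsilon_1$.

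*The noise.* Write $\Psi(d;\beta')=\Psi(d;\beta_*)-B(d)(\beta'-\beta_*)$ and $G(\beta)=\mathbb E_\beta B(d)$, as in Lemma B.6. Let $\Pi'$ be $\Pi$ or $\Pi^\perp$, of rank $n'$. The averages over $t\in\mathcal T_4$ of
$$\sum_i\hat\omega_{ti}(u)\Pi'\Psi(d_{ti};\beta_*)\qquad\text{and}\qquad\sum_i\hat\omega_{ti}(u)\Pi'B(d_{ti})$$
are polynomials in $u$ of degree less than $N$. By Lemma B.6(i) and $\|\Pi'B\|_F^2\le n'\|B\|_{op}^2$, each coefficient has total variance at most $Cn'/T$. The expectations factorize, because $\hat\omega_{ti}(u)$ is independent of $d_{ti}$.

Apply Chebyshev's inequality to the coefficients, and use $\hat F'(\hat u)\ge c\epsilon^{M-1}$. With probability at least $1-\alpha$, uniformly over $\|\beta'-\beta_*\|\le2C_1$,
$$\Pi'\hat\Psi_\epsilon(\beta')=\Pi'\sum\pi_{ti}\big\{\mathbb E\Psi(d_{ti};\beta_*)-G(\beta_{ti})(\beta'-\beta_*)\big\}+O\big(\sqrt{n'/T}\,\epsilon^{1-M}\big).$$

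*Conclusion.* The rank of $\Pi$ is at most $K+K^2$. By (A.1) and Lemma B.6(ii)–(iii),
$$\|J(\beta')+G(\beta_*)(\beta'-\beta_*)\|\le C\epsilon_2\|\beta'-\beta_*\|+C\mathcal E,$$
where
$$\mathcal E=\epsilon_1+T^{-1/2}\epsilon_1^{1-M}+p^{-1/2}\epsilon_2+\sqrt{p/T}\,\epsilon_2^{1-M}.$$
Here $C$ does not depend on $c_*$. Since $\beta_*$ is feasible, $\|J(\hat Z_k)\|\le\|J(\beta_*)\|\le C\mathcal E$. For small $c_*$, Lemma B.6(iv) then gives $\|\hat Z_k-\beta_*\|\le C\mathcal E$.

The second and third terms of $\mathcal E$ are at most $\epsilon_1$. If $\epsilon_2=c_*$, the fourth is $O(\sqrt{p/T})$. Otherwise it equals $p^{1-M/2}T^{-1/2}\epsilon_1^{1-M}$, which is at most $\epsilon_1$ because $M\ge2$. ∎

### A.2 Constructions for the Lower Bounds

*A base point.* Partition the vocabulary into $K$ blocks of size at least $p/(2K)$. Let $\Gamma\in\{0,1\}^{p\times K}$ be the membership matrix and $\varpi$ the vector of block fractions. For a small $c>0$, set
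$$P^\circ=\Gamma\big(\tfrac{l_p+u_p}2\mathbf 1\mathbf 1^\top+cI\big),\qquad A^\circ=\Gamma\big(\mathbf 1(\mathbf 1-c\varpi)^\top+cI\big).$$
The columns of $A^\circ$ sum to $p$. Its $K\times K$ factor has bounded entries and determinant $Kc^{K-1}$. Hence both matrices have smallest singular value at least $2c_0\sqrt p$, because $c_0$ is small.

Consequently there is $c_1>0$ such that every matrix with the correct column sums and within $c_1$ of $Z^\circ$ entrywise lies in $\mathcal Z$. Decreasing $c_1$, we may assume that the identity is the optimal permutation between any two such matrices. All constructions stay in this neighborhood.

*A family of windows.* Put
$$\beta(z)=Z_1^\circ+c_2\,z\,p^{-1/2}(Z_2^\circ-Z_1^\circ),\qquad f_z=f_{\beta(z)}.$$
For small $c_2$, each $f_z(d)$ is holomorphic near the disc $|z|\le2$, and Lemma B.1 gives
$$\sum_d|f_z(d)|^2/f_x(d)\le2\qquad(|z|\le2,\ x\in[0,1]).\tag{A.2}$$
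Let $Z(x)$ be $Z^\circ$ with first column $\beta(x)$. Then $\|Z(x)-Z(x')\|_F\asymp|x-x'|$. None of these constants depends on $N$.

To $(x_1,\dots,x_M)\in[0,1]^M$ we associate a window with $M$ documents of parameters $\beta(x_i)$ and one anchor for each of the topics $2,\dots,K$. Its topic matrix is $Z(\min_ix_i)$. This window satisfies Assumptions 3.1–3.2, because each $\beta(x_i)$ lies between $\beta(\min_ix_i)$ and $Z_2^\circ$.

*Testing.* We use Le Cam's argument in the following form. Suppose that two priors each put mass at least $0.95$ on a subset of $\Theta$, and that the two subsets are at $L$-distance at least $x$. Suppose also that the induced laws of the data are within $0.1$ in total variation. Every test then has error probabilities summing to at least $0.9$. Applying this to the test that picks the subset nearer to $\hat Z$ gives $\sup_\Theta\mathbb P(L>x/3)\ge0.4$.

### A.3 Proof of Theorem 4.2

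Since $\Theta_\infty(0)\subset\Theta_\infty(\delta)\subset\Theta_2(\delta)$, it suffices to obtain each term separately.

*The terms $\sqrt{p/T}$ and $\delta$.* Fix any admissible weights. Perturb the entries of the first column of $P^\circ$ in one of two ways: by $\pm cT^{-1/2}$, with the same signs in all windows, or by $\pm c\delta p^{-1/2}$, with separate signs in each window. Both hypercubes lie in $\Theta_\infty(\delta)$.

By Lemma B.1, changing one sign gives $1+\chi^2\le\exp(CNc^2)$ for the whole sample. The total variation is thus at most $0.1$ for small $c$. Under uniform signs, any estimator gets an expected fraction at least $0.45$ of them wrong. It therefore gets at least a tenth wrong with probability at least $0.35$.

Apply this to the vertex nearest to $\hat Z$, which is within $2L$ of the truth. The squared distance between two vertices is the fraction of differing signs times $4c^2p/T$ or $4c^2\delta^2$, respectively. This gives both terms.

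*The term $T^{-1/(2M)}$.* Let $a=T^{-1/(2M)}/20$ and
$$x_i(\varphi)=\frac a2\Big\{1-\cos\Big(\varphi-\frac{2\pi i}M\Big)\Big\},\qquad i=1,\dots,M.$$
Under prior $h\in\{0,1\}$, the windows are independent. Each uses an angle $\varphi$ uniform on $\{(2l+h)\pi/M:0\le l<M\}$.

Under prior $0$, $\min_ix_i$ is always $0$. Under prior $1$, it is always $a\sin^2(\pi/(2M))\ge a/M^2$. Both priors are thus supported in $\Theta_\infty(0)$, at distance at least $ca/M^2$ from each other.

Let $\Phi(\varphi)=\bigotimes_if_{x_i(\varphi)}$. On functions of $M$ documents, use the norm $\|Q\|_*^2=\sum|Q|^2/\Phi(0)$. On the strip $|\operatorname{Im}\varphi|\le\log(1/a)$ we have $|x_i(\varphi)|\le1$, so (A.2) gives $\|\Phi(\varphi)\|_*^2\le2^M$. Shifting the contour shows that the Fourier coefficients of $\Phi$ satisfy $\|\Phi_n\|_*\le2^{M/2}a^{|n|}$.

Under prior $h$, the law of the $M$ documents is $Q_h=\sum_{n\in\mathbb Z}(-1)^{hn}\Phi_{nM}$. Hence
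$$\|Q_0-Q_1\|_*\le2\sum_{n\text{ odd}}\|\Phi_{nM}\|_*\le5(\sqrt2\,a)^M.$$
Since $Q_0\ge\Phi(0)/M$,
$$T\chi^2(Q_1\|Q_0)\le25MT(2a^2)^M=25M\cdot200^{-M}\le1/800.$$
The laws of the full sample are therefore within $0.1$ in total variation, and the testing argument applies.

*The term $\Lambda^{-1}\delta^{2/(M+1)}$.* We may assume $0<\delta\le1$, since otherwise the term is at most $\delta$. Let $\tau=c\,\delta^{2/(M+1)}$ with $c$ small, and let $\epsilon=\tau/\Lambda$. Write $[x]$ for the point mass at $x$. Take $\sigma_h$, $\mu_h=[h\epsilon]+\tau\sigma_h$ and $\psi=\mu_0-\mu_1$ from Lemma B.7. Define positive measures on $[0,1]^M$ by
$$\mathsf m_h=\big\{\mu_h^{\otimes M}-(\tau\sigma_h)^{\otimes M}\big\}+\tau^{M-1}\sum_{i=1}^M\sigma_0^{\otimes(i-1)}\otimes[(1-h)\epsilon]\otimes\sigma_1^{\otimes(M-i)}.$$
Both have mass $(1+\tau)^M-\tau^M+M\tau^{M-1}\ge(1+\tau)^M$. Telescoping both tensor powers, and using $\psi=[0]-[\epsilon]+\tau(\sigma_0-\sigma_1)$, gives
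$$\mathsf m_0-\mathsf m_1=\sum_{i=1}^M\Big\{\mu_0^{\otimes(i-1)}\otimes\psi\otimes\mu_1^{\otimes(M-i)}-\tau^{M-1}\sigma_0^{\otimes(i-1)}\otimes\psi\otimes\sigma_1^{\otimes(M-i)}\Big\}.$$

Under prior $h$, draw the windows independently from the normalized $\mathsf m_h$. Every term above contains a factor $\psi$. By Lemma B.7, the two laws of one window differ by at most $2M/(100NT)$ in $\ell_1$. The laws of the full sample are thus within $0.01$ in total variation.

Under the part of $\mathsf m_h$ in braces, $\min_ix_i=h\epsilon$. Under the remaining part, $\min_ix_i=(1-h)\epsilon$, and we call the window exceptional. A window is exceptional with probability at most $M\tau^{M-1}$. With probability at least $0.95$, the fraction of exceptional windows is therefore at most $20M\tau^{M-1}\le1/4$. In that case
$$\frac1T\sum_t\delta_t^2\le\frac1T\sum_t\|Z_t-Z(h\epsilon)\|_F^2\le C\tau^{M-1}\epsilon^2\le C\tau^{M+1}\le\delta^2,$$
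so the parameter lies in $\Theta_2(\delta)$.

Two such parameters, one from each prior, have topic matrices $Z(0)$ and $Z(\epsilon)$ in at least half of the windows. Their distance is at least $c\epsilon$, and the testing argument completes the proof. ∎

### A.4 Proof of Theorem 4.3

Take $\tau=1/40$ and $\epsilon=\tau/\Lambda$ in Lemma B.7. Under prior $h$, draw all $MT$ coordinates $x_{ti}$ independently from $\mu_h/(1+\tau)$. The two laws of the data are within $0.01$ in total variation.

(i) By Markov's inequality, with probability at least $0.95$, at least $MT/2\ge T$ coordinates equal $h\epsilon$. The documents can then be rearranged so that every window receives one of them. This gives a parameter in $\Theta_\infty(0)$ with $Z_t\equiv Z(h\epsilon)$, and it does not change the law of a pooled estimator. The testing argument applies with separation $c\epsilon$.

(ii) Use $M'=\lfloor N/K\rfloor\ge1+\log T$ random coordinates per window. Divide the remaining documents evenly among anchors of the other topics. With probability at least $1-T\,40^{-M'}\ge0.95$, every window already contains a coordinate equal to $h\epsilon$. No rearrangement is needed, so the argument applies to every estimator. ∎

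## Appendix B: Technical Lemmas

**Lemma B.1 (Likelihood ratios).** Let $\beta\in\mathcal B$, and let $\beta'=(q',\lambda')\in\mathbb C^{2p}$ satisfy $\operatorname{Re}\lambda'_j\ge l_a/2$. Define $\vartheta'$ and $f_{\beta'}$ by the same rational formulas as for real parameters. Then, for $e\ne0$,
$$\|\vartheta'-\vartheta\|\le C\|\lambda'-\lambda\|/|e|.\tag{B.1}$$
Moreover, $\sum_d|f_{\beta'}(d)|^2/f_\beta(d)\le\exp(C\|\beta'-\beta\|^2)$, where the sum is over the finite common support. The constant $C$ does not depend on $N$.

*Proof.* We have
$$\vartheta'-\vartheta=\frac{e\circ(\lambda'-\lambda)-\vartheta\,e^\top(\lambda'-\lambda)}{e^\top\lambda'},$$
and $\vartheta_j\asymp1/|e|$ on the support of $e$. This gives (B.1).

Given $(e,s)$, the multinomial layer contributes to the sum the factor
$$\Big(1+\sum_{j:e_j=1}|\vartheta'_j-\vartheta_j|^2/\vartheta_j\Big)^s\le\big(1+C\|\lambda'-\lambda\|^2/|e|\big)^{\bar\rho|e|}\le\exp(C\|\lambda'-\lambda\|^2).$$
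The Bernoulli layer contributes $\prod_j\{1+|q'_j-q_j|^2/(q_j(1-q_j))\}\le\exp(C\|q'-q\|^2)$. ∎

**Lemma B.2 (Root finding).** Let $2\le m\le N$ and $c_\zeta>0$. Let $y_{ti}\in[-1,1]$, for $t\in\mathcal T$ and $i\le N$, be independent, with
$$|\mathbb Ey_{ti}-(x_*-\zeta_{ti})|\le\xi_t,\qquad|x_*|\le1,\qquad0\le\zeta_{ti}\le2.$$
Suppose that in each window some $\zeta_{ti}$ is zero and at least $N-m$ of them are at least $c_\zeta$. There is $c_\dagger=c_\dagger(N,c_\zeta,\alpha)>0$ with the following property. If $0<\epsilon\le1$ and
$$|\mathcal T|^{-1/2}+|\mathcal T|^{-1}\sum_t\xi_t\mathbf 1\{\xi_t>\epsilon/2\}\le c_\dagger\epsilon^m,\tag{B.2}$$
then, with probability at least $1-\alpha$, the point $\hat u=\hat u(\epsilon)$ satisfies
$$\epsilon\le\hat u-x_*\le32N\epsilon,\qquad\hat F'(\hat u)\ge c\epsilon^{m-1}.$$
Let $\omega_{ti}(u)=\mathbb E\hat\omega_{ti}(u)$ and $\pi_{ti}=\omega_{ti}(\hat u)/(|\mathcal T|\hat F'(\hat u))$. On the same event,
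$$\Big|\sum\pi_{ti}-1\Big|+\sum|\pi_{ti}|\zeta_{ti}\le C\epsilon,\qquad\sum|\pi_{ti}|\le C,\qquad|\pi_{ti}|\le\frac C{|\mathcal T|\epsilon^{m-1}}.$$

*Proof.* Let $F=\mathbb E\hat F$. The coefficients of $\hat F$ are averages of independent bounded variables. With probability at least $1-\alpha$, therefore,
$$\sup_{|u|\le2}\big(|\hat F-F|+|\hat F'-F'|\big)\le C|\mathcal T|^{-1/2}\le Cc_\dagger\epsilon^m.$$
Work on this event. Take any $u=x_*+h\le2$ with $h\ge\epsilon$. Put $z_{ti}=u-\mathbb Ey_{ti}$, $F_t=\prod_iz_{ti}$ and $\Omega_t=\sum_i\omega_{ti}(u)$. Then $h\le3$ and $|z_{ti}|\le3$.

Call a window good if $\xi_t\le h/2$. In a good window, $z_{ti}\ge h/2+\zeta_{ti}$ and $\min_iz_{ti}\le3h/2$. Since $\omega_{ti}=F_t/z_{ti}>0$,
$$\frac h{2N}\le\frac{F_t}{\Omega_t}\le\frac{3h}2,\qquad\Omega_t\ge ch^{m-1},\qquad\sum_i\omega_{ti}\zeta_{ti}\le NF_t\le2Nh\Omega_t.\tag{B.3}$$

In a bad window, a factor with $\zeta_{ti}=0$ has modulus at most $3\xi_t$. This factor occurs in $F_t$ and in every $\omega_{ti'}$ with $\zeta_{ti'}>0$. Since also $h<2\xi_t$,
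$$|F_t|+\sum_i|\omega_{ti}|\zeta_{ti}+h\sum_i|\omega_{ti}|\le C\xi_t.\tag{B.4}$$
By (B.2), the sum of (B.4) over the bad windows is at most $Cc_\dagger h^m|\mathcal T|$. The fraction of bad windows is at most $2c_\dagger h^{m-1}\le1/2$.

Hence $\bar\Omega=|\mathcal T|^{-1}\sum_{t\text{ good}}\Omega_t\ge ch^{m-1}$. For small $c_\dagger$ we obtain
$$\bar\Omega/2\le\hat F'(u)\le2\bar\Omega,\qquad h\bar\Omega/(4N)\le\hat F(u)\le2h\bar\Omega.$$
Thus $h/(8N)\le\hat F(u)/\hat F'(u)\le4h$. The set in (3.1) contains $x_*+\epsilon$ and no point above $x_*+32N\epsilon$. This proves the first two claims.

Finally, $\sum\pi_{ti}=F'(\hat u)/\hat F'(\hat u)=1+O(\epsilon)$. The other bounds follow from (B.3) and (B.4) at $u=\hat u$, and from $|\omega_{ti}|\le3^{N-1}$. ∎

**Lemma B.3 (Directions).** For small $\eta$ and suitable $p_0,T_0,\eta_0$, the following holds with probability at least $1-2\alpha$, after relabeling the topics. For every $k$ and every probability vector $w$,
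$$\|b_k\|_\infty\le C_0\gamma/\sqrt p,\qquad\langle b_k,\bar P_k-\bar Pw\rangle\ge\tfrac\gamma2\sqrt p\,(1-w_k),\tag{B.5}$$
where $C_0=4\sqrt K/c_0^2$.

*Proof.* Some window has $\delta_t\le\delta\le\eta_0\sqrt p$. So $\sigma_{\min}(\bar P)\ge c_0\sqrt p/2$ when $\eta_0\le c_0/2$, and $\bar P$ is feasible in Step 2.

Suppose $p>p_0$, and let $\Sigma=(p|\mathcal T_1|)^{-1}\sum_{t,i}\bar Pw_{ti}w_{ti}^\top\bar P^\top$. This matrix has rank $K$, and $\Sigma\succeq\bar P\bar P^\top/p$ by Assumption 3.2. Also
$$\|\mathbb E\hat\Sigma-\Sigma\|_{op}\le C(1/p+\eta_0),\qquad\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2\le C/T.$$
By Weyl's and Chebyshev's inequalities, for suitable $p_0,T_0,\eta_0$ and with probability at least $1-\alpha$,
$$\|\Pi_V^\perp\bar P\|_{op}^2/p\le\|\Pi_V^\perp\Sigma\Pi_V^\perp\|_{op}\le2\|\hat\Sigma-\Sigma\|_{op}\le\eta^2.$$
If $p\le p_0$, the left side is zero.

The size of $\mathcal N$ is bounded in terms of $\eta$, $p_0$ and $K$. For each $v\in\mathcal N$, apply Lemma B.2 at level $\alpha/|\mathcal N|$ with
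$$m=N,\qquad x_*=H_{\bar P}(v),\qquad\zeta_{ti}=x_*-\langle v,\bar Pw_{ti}\rangle/\sqrt p,\qquad\xi_t=\delta_t/\sqrt p.$$
Condition (B.2) holds at $\epsilon=\eta$ for large $T_0$ and small $\eta_0$. The objective in Step 2 is then at most $33N\eta$ at $\bar P$, and hence at $\check P$.

The functions $H_P$ are positively homogeneous and 1-Lipschitz. It follows that $|H_{\check P}-H_{\bar P}|\le C\eta$ on the whole unit sphere, with $C$ independent of $\eta$. Equivalently, the convex hulls of the columns of $\check P$ and $\bar P$ are within $C\eta\sqrt p$ in Hausdorff distance.

There are thus column-stochastic matrices $\Xi,\Xi'$ with $\check P=\bar P\Xi+O(\eta\sqrt p)$ and $\bar P=\check P\Xi'+O(\eta\sqrt p)$. The bound on $\sigma_{\min}(\bar P)$ gives $\Xi\Xi'=I+O(\eta)$. Since $(\Xi\Xi')_{kk}\le\max_l\Xi_{kl}$, each row of $\Xi$ has an entry of at least $1-C\eta$. For small $\eta$, these entries lie in distinct columns. Hence $\|\check P-\bar P\|_F\le C\eta\sqrt p$ after relabeling.

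The first bound in (B.5) follows from the constraints on $\check P$. The second follows, for small $\eta$, from $\langle b_k,\check P_l\rangle=\gamma\sqrt p\,\mathbf 1\{l=k\}$. ∎

**Lemma B.4 (Pilot).** Given (B.5), with probability at least $1-\alpha$,
$$\|\tilde Z-\bar Z\|_F\le C\Delta,\qquad\text{where }\Delta=1+\delta+\sqrt{p/T}.$$

*Proof.* Let $X(d)=(e,|e|r/s)$, $\kappa(\beta)=\langle q,\mathbf 1\rangle/\langle q,\lambda\rangle$ and $X^*(\beta)=(q,\kappa(\beta)\,q\circ\lambda)$. Since $\|\nabla\kappa\|\le C/\sqrt p$, the map $X^*$ is $C$-Lipschitz on $\mathcal B$. We claim that
$$\mathbb E_\beta\langle v,X-X^*(\beta)\rangle^2\le C\qquad\text{for all unit vectors }v.\tag{B.6}$$
This is clear for the first block. For the second, put $\chi=|e|/\langle e,\lambda\rangle$, with $\chi=1$ if $e=0$, and write
$$|e|r/s-\kappa\,q\circ\lambda=|e|(r/s-\vartheta)+(\chi-\kappa)\,e\circ\lambda+\kappa\,(e-q)\circ\lambda.$$
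In a unit direction, the first term has conditional second moment at most $C|e|/s\le C$. The third also has bounded second moment. For the second term, the identity
$$\langle q,\lambda\rangle(\chi-\kappa)=\langle e-q,\mathbf 1\rangle-\chi\langle e-q,\lambda\rangle$$
gives $\mathbb E(\chi-\kappa)^2\le C/p$. This proves (B.6).

Fix $k$, and let $i(t)$ be the selected index. Comparing its score with that of an anchor and using (B.5), we get
$$\tfrac\gamma2\sqrt p\,(1-w_{t,i(t),k})\le2\max_i|\langle b_k,e_{ti}-\bar Pw_{ti}\rangle|.$$
Hence $\mathbb E\|\beta_{t,i(t)}-\bar Z_k\|\le C(1+\delta_t)$. Applying (B.6) to each of the $N$ documents now gives
$$\|\mathbb EX(d_{t,i(t)})-X^*(\bar Z_k)\|\le C(1+\delta_t),\qquad\mathbb E\|X(d_{t,i(t)})\|^2\le Cp.$$
By Chebyshev's inequality, $\|(\bar e,\bar r)-X^*(\bar Z_k)\|\le C\Delta$ with probability at least $1-\alpha/K$.

This gives $\|\tilde P_k-\bar P_k\|\le C\Delta$. Since the entries of $\tilde P_k$ are at least $l_p$, the minimizer $(\tilde\kappa,\tilde A_k)$ in Step 3 satisfies $\|\tilde\kappa\tilde A_k-\kappa(\bar Z_k)\bar A_k\|\le C\Delta$. Summing coordinates gives $|\tilde\kappa-\kappa(\bar Z_k)|\le C\Delta/\sqrt p$. Hence $\|\tilde A_k-\bar A_k\|\le C\Delta$. ∎

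In the next two lemmas, $k$, $b=b_k$ and $\tilde Z$ are fixed, (B.5) holds, and $\|\tilde Z-\bar Z\|_F\le C_1$. We write $b_j$ for the coordinates of $b$. We consider one document with $\beta=Z_tw$, and put
$$\beta_*=\bar Z_k,\qquad D=\sqrt p\,(1-w_k),\qquad S=\langle b,e-\tilde P_k\rangle,\qquad g=\phi(S).$$
Then $\|\beta-\beta_*\|\le CD+\delta_t$. Both $\log\phi$ and $\log\phi'$ are 1-Lipschitz. In particular, changing $e_j$ multiplies $g$ by $1+O(|b_j|)=1+O(p^{-1/2})$.

**Lemma B.5 (Scores).** Let $x(q)=\mathbb E_qg$, $x_*=x(\bar P_k)$ and $\zeta=x_*-x(\bar Pw)$. If $\gamma$ is small in terms of $C_0$, then
$$x_*\ge c,\qquad\zeta\ge c(D\wedge1),\qquad|x(P_tw)-x(\bar Pw)|\le C\delta_t,$$
and $\zeta=0$ when $w=\iota_k$. Moreover,
$$D\,\mathbb E_\beta g\le C(D\wedge1+\delta_t),\qquad D^2\,\mathbb E_\beta g\le C(1+\delta_t^2).\tag{B.7}$$

*Proof.* The derivative $\partial x/\partial q_j$ is the expected change in $g$ when $e_j$ goes from $0$ to $1$. It therefore equals $b_j\{1+O(|b_j|)\}\,\mathbb E_q\phi'(S)$, with an absolute constant. Thus $\|\nabla x\|\le C$, which gives the third bound.

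Let $q_z=\bar P_k+z(\bar Pw-\bar P_k)$ for $z\in[0,1]$. By (B.5) and $\|\bar Pw-\bar P_k\|_\infty\le D/\sqrt p$,
$$-\frac d{dz}x(q_z)\ge\Big\{\frac{\gamma D}2-O\Big(\frac{C_0^2\gamma^2D}{\sqrt p}\Big)\Big\}\mathbb E_{q_z}\phi'(S)\ge\frac{\gamma D}4\,\mathbb E_{q_z}\phi'(S).$$
If $zD\le1$, then $\mathbb E_{q_z}S^2\le C$, so both $\mathbb E_{q_z}\phi(S)$ and $\mathbb E_{q_z}\phi'(S)$ are at least $c$. Taking $z=0$ gives $x_*\ge c$, and integrating gives $\zeta\ge c(D\wedge1)$.

Finally, $g\le\min\{1,\exp(S)\}$. Hoeffding's lemma gives
$$\mathbb E_\beta g\le\min\big\{1,\exp\big(C(1+\delta_t)-\gamma D/2\big)\big\}.$$
Hence $D^n\,\mathbb E_\beta g\le C(1+\delta_t)^n$ for $n=1,2$. Together with $g\le1$, this proves (B.7). ∎

**Lemma B.6 (Estimating function).** Define the block-diagonal matrix
$$B(d)=\mathrm{diag}\big(g^{(j)}(e)\big)\oplus g(e)\big\{\mathrm{diag}(e)-re^\top/s\big\},$$
and let $G(\beta)=\mathbb E_\beta B(d)$. Then:

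(i) $\mathbb E_\beta\|B\|_{op}^2\le C$, and $\mathbb E_\beta\langle v,\Psi(d;\beta_*)\rangle^2\le C(1+\delta_t^2)$ for all unit vectors $v$.

(ii) $\|G(\beta)-G(\beta_*)\|_{op}+\|\mathbb E_\beta\Psi(d;\beta_*)\|\le C(D\wedge1+\delta_t)$.

(iii) $\|\Pi^\perp\mathbb E_\beta\Psi(d;\beta_*)\|\le C\{p^{-1/2}(D\wedge1)+\delta_t\}$.

(iv) $\|G(\beta_*)x\|\ge c\|x\|$ whenever the last $p$ coordinates of $x$ sum to zero.

*Proof.* We use throughout that
$$\Psi(d;\beta_*)=\Psi(d;\beta)+B(d)(\beta-\beta_*),\qquad\mathbb E_\beta\Psi(d;\beta_*)=G(\beta)(\beta-\beta_*).$$

(i) For $e\neq0$, we have $\mathbb E(\|r\|^2\mid e,s)\le s+s^2\|\vartheta\|^2\le Cs^2/|e|$. Hence $\mathbb E(\|B\|_{op}^2\mid e)\le Cg^2$. By (B.7), $\mathbb E\|B(\beta-\beta_*)\|^2\le C(1+\delta_t^2)$.

In a unit direction $v$, the first block of $\Psi(d;\beta)$ equals $g\langle v,e-q\rangle+O(\|b\|)$. The second block is $g\langle e,\lambda\rangle(r/s-\vartheta)$, whose conditional second moment in that direction is at most $C|e|/s\le C$.

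(ii) By the proof of (i), $\|G(\beta)\|_{op}\le C\,\mathbb E_\beta g$. So (B.7) bounds the second term.

The matrix $\mathbb E_\beta(B\mid e)$ is bounded in operator norm, and it is $C$-Lipschitz in $\lambda$ by (B.1). By Lemma B.1, the laws of $e$ under $\beta$ and $\beta_*$ are within $C\|\beta-\beta_*\|$ in total variation. Hence $\|G(\beta)-G(\beta_*)\|_{op}\le C\min(1,\|\beta-\beta_*\|)$, which bounds the first term.

(iii) Call a vector negligible if its norm is at most the right side of (iii). By (B.7), vectors of norm $O(p^{-1/2}D\,\mathbb Eg)$ are negligible. So are vectors of norm $O(D/p)$, because $D/\sqrt p\le D\wedge1$.

Put $(v,a)=\tilde Z(w-\iota_k)$. Its entries are $O(D/\sqrt p)$, and
$$\|\beta-\beta_*-(v,a)\|\le\delta_t+CD/\sqrt p.$$
We may therefore replace $G(\beta)(\beta-\beta_*)$ by $G(\beta)(v,a)$. Up to a negligible error, the first block of this vector is $(\mathbb Eg)v$, which lies in the span of the $\tilde P_l$.

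Coordinate $j$ of the second block is
$$a_j\,\mathbb E(ge_j)-\lambda_j\,\mathbb E(ge_j\chi),\qquad\text{where }\chi=\langle e,a\rangle/\langle e,\lambda\rangle,$$
with $\chi=0$ if $e=0$. We have $|\chi|\le CD/\sqrt p$, and setting $e_j=1$ changes $\chi$ by at most $CD/\{\sqrt p\,(1+|e|)\}$. Also $\mathbb E(1+|e|)^{-1}\le C/p$. The coordinate thus equals
$$q_ja_j\,\mathbb Eg-q_j\lambda_j\,\mathbb E(g\chi)+O\Big(\frac D{\sqrt p}\Big\{\frac{\mathbb Eg}{\sqrt p}+\frac1p\Big\}\Big),$$
and the vector of remainders is negligible.

Now replace $(q,\lambda)$ by $\tilde Zw$ in the products $q\circ a$ and $q\circ\lambda$. This costs at most $C(1+\delta_t)p^{-1/2}D\,\mathbb Eg$, which is negligible because $D\le\sqrt p$. The resulting vector lies in the span of the $\tilde P_l\circ\tilde A_{l'}$.

(iv) Take expectations under $\beta_*=(q,\lambda)$. Since $x_*\ge c$, we have $\mathbb Eg^{(j)}\ge c$ and $\mathbb E(ge_je_{j'})\ge c$. The first bound handles the first block.

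Let $G_2$ be the second block, let $\sum_ja_j=0$, and put $z_j=a_j/\lambda_j$. Then
$$\langle z,G_2a\rangle=\frac12\sum_{j,j'}\lambda_j\lambda_{j'}\,\mathbb E\Big(\frac{ge_je_{j'}}{\langle e,\lambda\rangle}\Big)(z_j-z_{j'})^2\ge\frac c{2p}\sum_{j,j'}\lambda_j\lambda_{j'}(z_j-z_{j'})^2=c\sum_j\lambda_jz_j^2.$$
We used $\langle e,\lambda\rangle\le\sum_j\lambda_j=p$ and $\sum_j\lambda_jz_j=0$. Hence $\|G_2a\|\ge c\|a\|$. ∎

**Lemma B.7 (Moving an endpoint).** Let $f_x$ be as in Section A.2, let $0<\tau\le1/2$, and put $\epsilon=\tau/\Lambda$. There are probability measures $\sigma_0,\sigma_1$ on $[\epsilon,1]$ such that $\mu_h=[h\epsilon]+\tau\sigma_h$ and $\psi=\mu_0-\mu_1$ satisfy
$$\Big\|\int f_x\,d\psi(x)\Big\|_1\le\frac1{100NT}.$$

*Proof.* Let $\mathcal V$ be a finite-dimensional space of $C^1$ functions on $[0,1]$ that contains the constants. Suppose that $\|Q'\|_{[0,1]}\le\Lambda\|Q\|_{[0,1]}$ for all $Q\in\mathcal V$, in the supremum norm. Then $\|Q\|_{[0,1]}\le\|Q\|_{[\epsilon,1]}+\tau\|Q\|_{[0,1]}$, and so
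$$|Q(0)-Q(\epsilon)|\le\tau\|Q\|_{[0,1]}\le2\tau\|Q\|_{[\epsilon,1]}.$$
By the Hahn–Banach and Riesz theorems, the functional $Q\mapsto Q(0)-Q(\epsilon)$ is represented by a signed measure on $[\epsilon,1]$ of norm at most $2\tau$. Its total mass is zero. After adding a common measure to its positive and negative parts, we can write it as $\tau(\sigma_1-\sigma_0)$. Then $\psi$ annihilates $\mathcal V$.

We use one of two spaces, according to which term attains the minimum in the definition of $\Lambda$.

The first is the span of the finitely many functions $x\mapsto f_x(d)$. It contains the constants because these functions sum to one. Define $\Lambda_p$ as the least constant, at least $1$, for which the derivative bound holds on this space. For this choice, $\int f_x\,d\psi=0$.

The second is the space of polynomials of degree at most $n=\lceil\log_2(500NT)\rceil$. Markov's polynomial inequality gives the derivative bound with constant $2n^2$. By (A.2), $\|f_z\|_1\le\sqrt2$ for $|z|\le2$. Cauchy's estimates then show that $f_x$ is within $\sqrt2\cdot2^{-n}$ of its Taylor polynomial of degree $n$, in $\ell_1$ and uniformly on $[0,1]$. Since $\psi$ has norm at most $3$,
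$$\Big\|\int f_x\,d\psi\Big\|_1\le5\cdot2^{-n}\le\frac1{100NT}.\qquad∎$$

## References

Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.

Bhattacharyya, C. and Kannan, R. (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*. arXiv:1904.06738.

Bing, X., Bunea, F., Wegkamp, M. and Wu, W. (2026). Near-purity screening and dominant-atom estimation in softmax mixtures and their ensembles. arXiv:2611.12647.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49. arXiv:1809.08330.

Gao, H., Ye, H., Nie, Q. and Qu, A. (2026). Dynamic topic modeling with a higher-order hypergraphical representation. arXiv:2605.28269.

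Jin, J., Ke, Z. T., Moryoussef, G., Tang, J. and Wang, J. (2024). Improved algorithm and bounds for successive projection. *ICLR*. arXiv:2403.11013.

Ke, Z. T. and Wang, M. (2024). Using SVD for topic modeling. *Journal of the American Statistical Association* 119.

Klopp, O., Panov, M., Sigalla, S. and Tsybakov, A. B. (2023). Assigning topics to documents by successive projections. *Annals of Statistics* 51.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182.

Maystre, L. and Grossglauser, M. (2015). Fast and accurate inference of Plackett–Luce models. *NeurIPS*.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

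Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Sherstov, A. A. (2018). Breaking the Minsky–Papert barrier for constant-depth circuits. *SIAM Journal on Computing* 47.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence* 27.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
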